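\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsfonts,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\renewenvironment{proof}{\noindent{\bf Proof:}}{\qed\medskip}
\newenvironment{proofof}[1]{\noindent{\bf Proof of #1:}}{\qed\medskip}

\newcommand{\complex}{{\mathbb C}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\ketbra}[2]{| #1 \rangle\!\langle #2 |}
\newcommand{\density}[1]{\ketbra{#1}{#1}}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\real}{\operatorname{Re}}
\newcommand{\expct}{\operatorname{\mathbb E}}
\newcommand{\defeq}{\stackrel{\mathsf{def}}{=}}
\newcommand{\id}{{\mathbf 1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cN}{{\mathcal N}}
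\newcommand{\sS}{{\mathsf S}}
\newcommand{\sI}{{\mathsf I}}
\newcommand{\Refl}{{\mathsf{Ref}}}
\newcommand{\etal}{\emph{et al.\/}}

\title{{\bf One-shot quantum state redistribution at the entropic rate,\\
in expected communication}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Quantum Substate Theorem lets us compress a single quantum message to its
information content, at the price of an error~$\eps$ and a factor~$1/\eps$ in
communication. We show that this trade-off disappears if we count the expected
number of qubits sent, and allow the schedule of transmissions to be in
superposition. With two-way communication and shared entanglement, one copy of
any finite dimensional state with conditional mutual information~$I$ can be
redistributed at expected cost~$I/2+O(\sqrt I+1)$. The error may be any positive
number. It affects the entanglement and the number of time steps used, but not
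the bound on the cost, which is also independent of the dimensions. As the error
tends to zero, cost~$I/2$ is necessary. In the same model and with the same form
of overhead, we obtain single-copy interpretations of relative entropy, Holevo
information, and entanglement-assisted capacity. We also simulate any
$r$-message protocol of quantum information cost~$I$ at expected
cost~$I+O(\sqrt{rI}+r)$. Such bounds are known to fail when the messages, and
hence their lengths, are classical.
\end{abstract}

\section{The Transfer Theorem}
\label{sec-intro}

Suppose Alice knows a quantum state~$\rho$, and both she and Bob know a
state~$\sigma$. The Quantum Substate Theorem~\cite{JRS}, in the form proved by
Jain and Nayak~\cite{JN}, provides a state~$\rho'$ that has fidelity at
least~$1-\eps$ with~$\rho$ and satisfies
\[
\rho' \quad\preceq\quad \frac{1}{1-\eps}\; 2^{(\sS(\rho\|\sigma)+1)/\eps}\,\sigma
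\enspace,
\]
where~$\sS(\rho\|\sigma)\defeq\tr\rho(\log\rho-\log\sigma)$ is the relative
entropy. (Logarithms are to base~$2$, and all registers are finite dimensional.)
Given shared entanglement, Alice can then prepare~$\rho'$ at Bob's end by
rejection sampling. As Jain and Nayak point out, this compresses a single sample
of an ensemble to within a constant factor of its Holevo information, with some
loss in fidelity. The factor grows without bound as the loss tends to zero.

Classical information theory has a remedy, which is to count the \emph{expected}
number of bits sent. Huffman coding~\cite{Huffman} attains the entropy of a
single sample to within one bit. Harsha, Jain, McAllester, and
Radhakrishnan~\cite{HJMR} attain relative entropy and mutual information up to a
logarithmic term. Braverman and Rao~\cite{BR} allow the receiver to have side
information, and use interaction to attain the relative entropy~$D$ up
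to~$O(\sqrt D+\log\frac1\eps)$.

The quantum task that contains all of these is \emph{state redistribution}.
Alice holds registers~$AC$ and Bob holds a register~$B$ of a pure
state~$\psi$ on~$RABC$. They wish to transfer~$C$ to Bob without access to the
reference~$R$. For many independent copies of~$\psi$, Devetak and
Yard~\cite{DY} showed that the optimal number of qubits per copy is half of the
conditional mutual information
\[
\sI(R:C\,|\,B) \quad=\quad \sS(C|A)+\sS(C|B) \enspace .
\]
For a single copy, the protocols of~\cite{BCT,ADJ,ABJNT} have costs given by
smooth entropies, and Anshu \etal~\cite{ABJNT} ask whether the cost of theirs can
be bounded by means of~$\sI(R:C\,|\,B)$. Anshu, Garg, Harrow, and
Yao~\cite{AGHY} examined the classical remedy and proved that it fails. They
consider entanglement-assisted interactive protocols with classical messages of
variable length. In this model, there are ensembles of pure states in
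dimension~$d$ with constant entropy that require expected
communication~$\Omega(\log d/\log\log d)$ at error of order~$1/\log^4 d$. They
prove similar separations for redistribution and for channel simulation.

Classical messages leave a record of their lengths. We show that the remedy
works in full generality once no such record need be kept.

\begin{definition}[Protocols and expected cost]
\label{def-model}
Alice and Bob start with their input registers and a shared pure state that is
independent of the input. A \emph{protocol} is a finite sequence of local
unitary operations and \emph{transmissions}. For each transmission, one party is
designated as the sender, and each party designates a \emph{flag} qubit and a
\emph{port} qubit. On every input, the two flags must agree, i.e., be supported
on the span of~$\ket{00}$ and~$\ket{11}$. If they are~$0$, nothing happens. If
they are~$1$, the receiver's port must be in state~$\ket0$, and the two ports
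are swapped. The \emph{cost} of the protocol on an input is the sum, over all
transmissions, of the probability that the flags are~$1$.
\end{definition}

Thus both parties always know whether a qubit is being sent, and silence carries
no information. The flags are not measured, so branches with different schedules
may interfere later. A protocol of fixed length is the special case in which all
flags are~$1$. The cost on input~$\rho$ equals~$\tr\Lambda\rho$ for an
operator~$\Lambda\succeq0$, which we call the \emph{cost observable}. This
measure is the analogue for communication of the Las Vegas query complexity of
Belovs and Yolcu~\cite{BY}. Like a classical expected length, it obeys a Markov
inequality: cost~$c$ can be converted into fixed length~$O(1+c/\eps)$ with
fidelity~$1-\eps$ (Lemma~\ref{lem-markov}). Messages of superposed length go
back to Schumacher and Westmoreland~\cite{SW} and Bostr\"om and
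Felbinger~\cite{BF}. In a related one-way model, they treat the case without
side information, in which~$A$ and~$B$ are trivial.

We say that a protocol \emph{transfers~$C$ with error~$\delta$} on~$\psi$ if the
final state of~$RABC$, with~$C$ now held by Bob, is within~$\delta$ of~$\psi$ in
trace norm. For positive definite operators~$\alpha$ on~$AC$ and~$\beta$
on~$BC$, let~$\alpha_A\defeq\tr_C\alpha$, $\beta_B\defeq\tr_C\beta$, and
\[
K(\alpha,\beta) \quad\defeq\quad \log\alpha_A-\log\alpha+\log\beta_B-\log\beta
\enspace .
\]
Lin, Kim, and Hsieh~\cite{LKH} proved that this operator on~$ABC$ is positive
semi-definite. Our main result says that half of it is a code length, much
as~$-\log p$ is for a classical distribution~$p$.

\begin{theorem}[Transfer Theorem]
\label{thm-main}
There is a universal constant~$c_0$ with the following property. Let~$\alpha$
and~$\beta$ be positive definite operators on~$AC$ and~$BC$, let~$q\ge1$ be an
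integer, and let~$\delta>0$. There is a protocol that transfers~$C$ with
error~$\delta$ on every input, and whose cost observable satisfies
\[
\Lambda \quad\preceq\quad (q+c_0)\left(\frac{K(\alpha,\beta)}{2q}+10\cdot\id\right)
\enspace .
\]
\end{theorem}

The protocol uses communication in both directions. Its shared state and its
number of time steps depend on~$\delta$ and on the other data, and we make no
claim about their size. The leading term~$K/2$ is optimal, both for a single
input and as an operator.

\begin{theorem}
\label{thm-converse}
For every~$\eps>0$ there is a~$\delta>0$, depending only on~$\eps$ and the
dimensions of~$A,B,C$, such that the following hold.
\begin{enumerate}
\item A protocol that transfers~$C$ with error~$\delta$ on~$\psi$ has cost at
least~$\frac12\sI(R:C\,|\,B)_\psi-\eps$ on~$\psi$.
\item If a protocol transfers~$C$ with error~$\delta$ on every input, then
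$\Lambda\succeq\frac12K(\alpha,\beta)-2\eps\id$ for some positive
definite~$\alpha,\beta$.
\end{enumerate}
\end{theorem}

Suitable choices of~$\alpha$ and~$\beta$ give single-copy forms of the
Devetak--Yard theorem, of compression to the Holevo information, of the Quantum
Reverse Shannon Theorem~\cite{BDHSW,BCR}, and of the compression of protocols to
their quantum information cost~\cite{Touchette}. Here and below, $O(\cdot)$
hides only universal constants.

\begin{corollary}
\label{cor-main}
In the model of Definition~\ref{def-model}, each of the following can be done
with any error~$\delta>0$.
\begin{enumerate}
\item[(a)] A state with~$\sI(R:C\,|\,B)=I$ can be redistributed at
cost~$I/2+O(\sqrt I+1)$.
\item[(b)] Let~$(\rho_x)$ and~$(\sigma_y)$ be finite families of states on~$C$,
and let~$q\ge1$ be an integer. If Alice is given~$x$ and Bob is given~$y$, they
can prepare~$\rho_x$ at Bob's end at cost at
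most~$(q+c_0)\big(\sS(\rho_x\|\sigma_y)/(2q)+11\big)$. In particular, a sample
known to Alice from a finite ensemble with Holevo information~$\chi$ can be sent
at average cost~$\chi/2+O(\sqrt\chi+1)$.
\item[(c)] One use of a channel with entanglement-assisted classical
capacity~$C_E$ can be simulated in diamond norm, at
cost~$C_E/2+O(\sqrt{C_E}+1)$ on every input.
\item[(d)] An $r$-message protocol with quantum information cost~$I$ on a given
input state can be simulated on that state at cost~$I+O(\sqrt{rI}+r)$.
\end{enumerate}
As~$\delta\to0$, the costs~$I/2$ in~(a), $\chi/2$ in~(b), and~$C_E/2$ in~(c) are
necessary.
\end{corollary}

The idea of the proof is as follows. Alice and Bob share a long chain of qubits.
By a local operation, Alice deposits~$C$ in a random state of the chain. This
leaves the cut between her part and Bob's in a superposition of positions
determined by~$\alpha$. Bob can withdraw~$C$ by a local operation when the cut
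is in a superposition of positions determined by~$\beta$. Moving the cut by one
position costs~$q$ qubits, and the mean distance to be covered is
about~$K/(2q)$. Neither party knows this distance, and measuring it would damage
the state. We therefore look for a steady flow, in which deposits and
withdrawals balance exactly. The squared norm of the vector in transit is then
the mean distance. A clock in a broad superposition of starting times turns the
flow into a protocol that keeps no record of its duration.

Section~\ref{sec-tools} develops tools for the model. They adapt the transducers
and purifiers of Belovs, Jeffery, and Yolcu~\cite{BY,BJY,BJ} and a nonlocal
measurement due to Harrow and Leung~\cite{HL}. Section~\ref{sec-proof}
constructs the chain and the flow, and proves Theorem~\ref{thm-main}. The
remaining statements are proved in Section~\ref{sec-converse}.

\section{Protocols with a schedule in superposition}
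\label{sec-tools}

Throughout, vectors may include a reference register on which no operator acts.

A \emph{common register} is a pair of registers, one with each party, supported
on the span of the vectors~$\ket j\ket j$. We abbreviate these as~$\ket j$. The
parties may permute the values of a common register, or use it as a control,
without communication. A unitary operation on a common bit costs two qubits: Bob
sends his copy, and Alice acts on the two copies and returns his. Any protocol
may be run under the control of a common bit that it does not alter. It then
incurs cost only on the branch where this bit is~$1$. All our flags are computed
from common registers and uncomputed after use.

A contraction~$\Gamma$ on a bipartite space is \emph{implemented at cost~$c$} if
some protocol has cost at most~$c$ on every input and acts as
\[
\phi\otimes\Phi\otimes\ket0 \quad\longmapsto\quad
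\Gamma\phi\otimes\Phi\otimes\ket0 \;+\; \sum_{j\ne0}\phi_j\otimes\ket j \enspace .
\]
Here~$\Phi$ is the shared state, the vectors~$\phi_j$ are arbitrary, and the last
register is a common register whose non-zero values indicate \emph{failure}. A
product of contractions is implemented at the sum of their costs.

Our first lemma converts a steady flow into a protocol. A unitary operator
with~$\Gamma(a\oplus\xi)=b\oplus\xi$ is called a transducer in~\cite{BJY}, and
the idea of feeding it the input in small portions is from~\cite{BY,BJY}. We let
the portions grow geometrically, which gives the coefficient~$1$ in front
of~$\norm\xi^2$. Consider a space~$\cK\otimes\complex^{k+1}$ whose second factor
is a common register with values~$0,\dotsc,k$. We write its vectors
as~$a\oplus\xi$, where~$a\in\cK$ is the component along~$\ket0$.

\begin{lemma}
\label{lem-feedback}
For any~$\kappa,\delta>0$ there is an~$\eps>0$ with the following property. For
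every contraction~$\Gamma$ on a space~$\cK\otimes\complex^{k+1}$ that is
implemented at cost~$c$, there is a protocol on~$\cK$, with a shared
state~$\Phi$, that behaves as follows. Whenever unit vectors~$a,b$ and a
vector~$\xi$ of norm at most~$\kappa$ satisfy
\[
\norm{\Gamma(a\oplus\xi)-b\oplus\xi} \quad\le\quad \eps \enspace,
\]
the protocol maps~$a\otimes\Phi$ to within distance~$\delta$ of~$b\otimes\Phi$,
at cost at most~$c\,(1+\norm\xi^2+\delta)$.
\end{lemma}
\begin{proof}
Fix~$\gamma\in(0,1)$ and an integer~$T$. Define~$f_1,\dotsc,f_T>0$
by~$f_t=\gamma f_{t+1}$ and~$\sum_tf_t^2=1$. Replace the value~$0$ of the common
register by~$T$ values~$0_1,\dotsc,0_T$, and initialize the register
to~$\sum_tf_t\ket{0_t}$. In step~$t$, if no earlier step has failed and the
register has a value in~$\{0_t,1,\dotsc,k\}$, the parties implement~$\Gamma$
with~$0_t$ in the role of~$0$. Each step uses a fresh shared state and a fresh
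failure register.

On the branch without failure these auxiliary states are restored, and step~$t$
acts as
\[
\Gamma(f_ta\oplus\xi_{t-1}) \quad=\quad b_t\oplus\xi_t \enspace,
\qquad \xi_0=0 \enspace .
\]
This defines~$b_t$ and~$\xi_t$. The component~$b_t\otimes\ket{0_t}$ is not touched
again. By hypothesis, up to an error of norm at most~$\eps$,
\begin{equation}
\label{eq-step}
(b_t-f_tb)\oplus(\xi_t-f_t\xi) \quad=\quad
\Gamma\big(0\oplus(\xi_{t-1}-f_t\xi)\big) \enspace .
\end{equation}

We first bound the error. Let
$\Delta_t^2\defeq\norm{\xi_t-f_t\xi}^2+\sum_{s\le t}\norm{b_s-f_sb}^2$,
with~$f_0=\Delta_0=0$. Since~$\Gamma$ is a contraction, Eq.~(\ref{eq-step})
gives~$\Delta_t\le\Delta_{t-1}+(f_t-f_{t-1})\kappa+\eps$.
So~$\Delta_T\le f_T\kappa+T\eps$. The inner product of~$b\otimes\Phi$ with the
final state is~$\sum_tf_t\langle b,b_t\rangle$, whose real part is at
least~$1-\Delta_T$. The two unit vectors are thus within
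distance~$\sqrt{2\Delta_T}$.

The cost is at most~$c\sum_t(f_t^2+\norm{\xi_{t-1}}^2)$. Let~$M$ be the
compression of~$\Gamma$ to the second summand. As~$\norm{\gamma M}<1$, there is
a vector~$\zeta$ with~$\zeta=\gamma(\xi+M(\zeta-\xi))$. It
satisfies~$\norm{\zeta-\gamma\xi}\le\gamma\norm{\zeta-\xi}$. Squaring, we get
$(1+\gamma)\norm\zeta^2\le2\gamma\real\langle\zeta,\xi\rangle$, and
so~$\norm\zeta\le\norm\xi$. By Eq.~(\ref{eq-step}), for~$t<T$ the
vector~$\xi_t-f_{t+1}\zeta$ is within~$\eps$ of~$M(\xi_{t-1}-f_t\zeta)$.
Hence~$\norm{\xi_{t-1}}\le(f_t+f_1)\norm\xi+T\eps$, and
\[
\Big(\sum_t\norm{\xi_{t-1}}^2\Big)^{1/2} \quad\le\quad
(1+f_1\sqrt T)\norm\xi+T^{3/2}\eps \enspace .
\]
As~$T\to\infty$, we have~$f_T^2\to1-\gamma^2$ and~$f_1\sqrt T\to0$. It suffices
to take~$\gamma$ close to~$1$, then~$T$ large, and then~$\eps$ small.
\end{proof}

For a pure state~$\Psi$ of a bipartite register, let
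$\Refl_\Psi\defeq2\density\Psi-\id$. Harrow and Leung~\cite{HL} implement this
reflection with error~$\delta$ using~$O(\log\frac1\delta)$ qubits, by permuting
the input among copies of~$\Psi$. We remove the dependence on~$\delta$ by
combining their idea with a walk on a line, in the manner of Belovs and
Jeffery~\cite{BJ}.

\begin{lemma}
\label{lem-reflection}
For every~$\Psi$ and~$\delta>0$ there is a protocol, with a shared state~$\Phi$,
that maps~$\phi\otimes\Phi$ to within~$\delta$ of~$\Refl_\Psi\phi\otimes\Phi$ at
cost at most~$40$, for every unit vector~$\phi$. If some of the reflected
registers are common in both~$\phi$ and~$\Psi$, they are exactly common at the
end.
\end{lemma}
\begin{proof}
Take~$2^s$ copies of the register, indexed by~$\mathbb F_2^s$. Copy~$0$ holds the
input, and the others hold~$\Psi$. For~$r\in\mathbb F_2^s$, let~$\pi_r$ permute
the copies by adding~$r$ to the index. The space splits into joint eigenspaces,
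indexed by~$z\in\mathbb F_2^s$, on which~$\pi_r=(-1)^{r\cdot z}$. The projection
for~$z=0$ is the average~$P$ of the~$\pi_r$. If the input is~$\Psi$, then~$P$
fixes the state. If the input is orthogonal to~$\Psi$, the~$2^s$ permuted states
are orthogonal, and~$P$ shrinks the norm by a factor~$2^{-s/2}$. For large~$s$ it
therefore suffices to implement~$2P-\id$.

The parties share uniform superpositions of~$r_1,\dotsc,r_k\in\mathbb F_2^s$ in
common registers. We say that test~$j$ \emph{passes} if~$\pi_{r_j}=1$.
Let~$\mu=\sqrt{2/3}$. On a further common register with values~$0,\dotsc,k$,
define a gate~$G_j$ on the span of~$\ket{j-1},\ket j$. If test~$j$ passes, $G_j$
fixes~$\ket{j-1}+\mu\ket j$ and negates~$\ket{j-1}-\mu^{-1}\ket j$. Otherwise it
negates both. Let~$\Gamma$ apply the layer of all~$G_j$ with~$j$ odd, and then
the layer of all~$G_j$ with~$j$ even. A layer fixes any unpaired value.

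Each layer costs four qubits. The parties encode the value as the index~$j$ of
its pair and a bit. The operator~$\pi_{r_j}$ is a tensor product of two local
involutions. Bob computes the eigenvalue of his factor into a qubit and sends it
with his copy of the bit. Alice applies~$G_j$ and returns both qubits, and Bob
uncomputes the eigenvalue.

Fix~$z$ and~$r_1,\dotsc,r_k$. If~$z=0$, all tests pass, and~$\Gamma$
fixes~$\ket0+\xi$ for~$\xi=\sum_{j=1}^k\mu^j\ket j$. Here~$\norm\xi^2\le2$.
If~$z\ne0$, suppose test~$h+1$ is the first that does not pass, and
let~$\xi=\sum_{j=1}^h(-\mu)^{-j}\ket j$. The odd layer negates~$\ket0+\xi$, while
the even layer negates~$\xi$ and fixes~$\ket0$.
So~$\Gamma(\ket0+\xi)=-\ket0+\xi$. If~$z\neq0$ and all tests pass,
take~$\xi=0$.

For~$z\ne0$ the tests pass independently with probability~$1/2$. So the last case
has probability~$2^{-k}$, and the mean of~$\norm\xi^2$ is at
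most~$\sum_{j\ge1}2^{-j}\mu^{-2j}=3$. Summing over the orthogonal components, we
obtain the hypothesis of Lemma~\ref{lem-feedback} with~$b=(2P-\id)a$,
$\norm\xi^2\le3$, and error at most~$2\cdot2^{-k/2}$. For large~$k$ we get a
protocol of cost at most~$8\,(1+3+1)=40$. It acts on the copies only through
linear combinations of the~$\pi_r$, which proves the last claim.
\end{proof}

From now on we treat a reflection, possibly controlled by a separate common bit,
as an exact gate of cost~$40$. Once a protocol has been built, we replace its
finitely many reflections using Lemma~\ref{lem-reflection} with a small enough
error. Common registers stay common, so the result is a valid protocol. Its
output, and the probabilities of its flags and of its calls to reflections,
change as little as we please. Hence so does the bound on its cost.

A \emph{circuit} on a bipartite space is a product of local unitary operations
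and of three kinds of nonlocal gate: a swap of one qubit of Alice with one of
Bob, a unitary operation on a common bit, and a reflection. Its \emph{size}~$|U|$
is the number of nonlocal gates, so that~$U$ and~$U^\dagger$ cost at
most~$40|U|$. The \emph{weight} of an operator~$L$ is the infimum
of~$\sum_j|c_j|(1+|U_j|)$ over finite linear combinations~$L=\sum_jc_jU_j$ of
circuits. Weight is subadditive, submultiplicative, and invariant under taking
adjoints. Every contraction is the average of two unitary operators. So a local
operator has weight at most its norm, and a matrix unit on a common bit has
weight at most~$2$. The projection~$\density\Psi=(\id+\Refl_\Psi)/2$ has weight
at most~$3/2$.

The next lemma is the Chebyshev form of oblivious amplitude
amplification~\cite{GSLW}, with an account of its expected cost.

\begin{lemma}
\label{lem-amplify}
For every~$w\ge1$ there are a constant~$c_w$ and finitely many real
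numbers~$t_j$, with~$\sum_jt_j=1$, such that for every operator~$L$ of weight
less than~$w$, the operator
\[
p(L) \quad\defeq\quad \sum_{j\ge0}t_j\,L(L^\dagger L)^j
\]
is a contraction that is implemented at cost~$c_w$.
\end{lemma}
\begin{proof}
Choose~$n\equiv1\pmod4$ with~$\lambda\defeq\sin(\pi/2n)\le1/w$. We absorb phases
into the circuits and add equal multiples of~$\id$ and~$-\id$, so
that~$\lambda L=\sum_ip_iU_i$ for a probability distribution~$(p_i)$
with~$\sum_ip_i|U_i|\le1$. Let~$\Phi=\sum_i\sqrt{p_i}\ket i$ in a common register,
$U=\sum_iU_i\otimes\density i$, and~$V_0:\phi\mapsto\phi\otimes\Phi$.
Then~$V_0^\dagger UV_0=\lambda L$.

Let~$V_{j+1}=U\,\Refl_\Phi V_j$ for even~$j$, and
$V_{j+1}=U^\dagger\,\Refl_\Phi V_j$ for odd~$j$.
Since~$\Refl_\Phi=2V_0V_0^\dagger-\id$, the operators~$H_j=V_0^\dagger V_j$
satisfy~$H_0=\id$, $H_1=\lambda L$, and
\[
H_{j+1} \quad=\quad 2\lambda L\,H_j-H_{j-1}
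\]
for even~$j\ge2$, with~$L^\dagger$ in place of~$L$ for odd~$j$. This is the
Chebyshev recurrence. So~$H_n=p(L)$, where~$\sum_jt_js^{2j+1}$ is the $n$th
Chebyshev polynomial evaluated at~$\lambda s$. In
particular~$\sum_jt_j=\cos((n-1)\pi/2)=1$.

The parties run~$V_n$, and then test for~$\Phi$ using a controlled reflection
between two Hadamard gates on a common failure bit. This implements~$H_n$. The
norm of the component along~$\ket i$ is initially~$\sqrt{p_i}$. It is preserved
by~$U$ and~$U^\dagger$, and grows by at most~$2\sqrt{p_i}$ under~$\Refl_\Phi$.
Each of the~$n$ uses of~$U$ or~$U^\dagger$ therefore costs at
most~$40(2n+1)^2\sum_ip_i|U_i|$, and the total is~$O(n^3)$.
\end{proof}

\section{A proof based on a steady flow}
\label{sec-proof}

Fix~$q$, and let~$\theta\defeq4^q$. Consider a finitely supported family of
operators~$(a_{x,i})$ on a register of one party, where~$x$ is an integer and~$i$
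ranges over a basis of~$C$. We call the family \emph{admissible for Alice} if
\[
\sum_{x,i}a_{x,i}^\dagger a_{x,i} \;\preceq\; \id
\qquad\text{and}\qquad
\sum_{x,i}\theta^x\,a_{x,i}a_{x,i}^\dagger \;\preceq\; \id \enspace .
\]
It is \emph{admissible for Bob} if the same holds with~$\theta^{-x}$ in place
of~$\theta^x$.

We begin with the chain, in which~$x$ is the position of the cut. It is a finite
dimensional version of the generalized circular system used for the operator
space Grothendieck theorem~\cite{PS}; see also~\cite{RV}, which connects that
theorem with embezzlement~\cite{vDH}. Moving the cut through a random state is
reminiscent of the protocol of Hayden and Preskill~\cite{HP}. We need the
following bound, due to Bandeira, Boedihardjo, and van
Handel~\cite[Corollary~2.2 and Lemma~2.5]{BBH}.

\begin{theorem}
\label{thm-gaussian}
Let~$X$ be a~$d\times d$ random matrix, $d\ge2$, whose entries have centred,
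jointly Gaussian real and imaginary parts. Suppose
$\expct X^\dagger X\preceq\id$ and~$\expct XX^\dagger\preceq\id$. Let~$\nu$ be the
supremum of~$(\expct|\tr XM|^2)^{1/2}$ over matrices~$M$
with~$\tr M^\dagger M\le1$. Then for every~$t\ge0$, with probability at
least~$1-e^{-t^2}$,
\[
\norm X \quad\le\quad 2+O\big(\sqrt\nu\,(\log d)^{3/4}+\nu t\big) \enspace .
\]
\end{theorem}

\begin{lemma}
\label{lem-chain}
Suppose we are given an integer~$m$, a number~$\eps>0$, and finitely many
admissible families supported on~$|x|\le m$. There are a bipartite register~$E$,
a unit vector~$\Omega$ and orthonormal vectors~$(e_{x,i})_{|x|\le m}$ in~$E$, and
a contraction~$W$ on~$E$, with the following properties.
\begin{enumerate}
\item $W$ is implemented at cost~$q+O(1)$, and~$W^k$ has weight at most~$1+qk$
for all~$k\ge0$.
\item $\norm{We_{x,i}-e_{x+1,i}}\le\eps$ and
$\norm{W^\dagger e_{x+1,i}-e_{x,i}}\le\eps$ for~$-m\le x<m$.
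\item For each family~$(a_{x,i})$ there is an operator~$X$ of norm at most~$3$,
local to the party concerned, such that for every unit vector~$\phi$,
\[
\Big\|X(\phi\otimes\Omega)-\sum_{x,i}a_{x,i}\phi\otimes e_{x,i}\Big\|
\quad\le\quad\eps\enspace .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We take a large integer~$n$, and then a much larger integer~$D$. Let~$Q$ be the
space of~$q$ qubits. Alice's part of~$E$
is~$\bigoplus_{j=0}^n\complex^D\otimes Q^{\otimes j}$, and Bob's
is~$\bigoplus_{l=0}^nQ^{\otimes l}\otimes\complex^D$. We call the summands
\emph{levels}; level~$j$ has dimension~$d_j=D2^{qj}$. Each party also has a
buffer of~$q$ qubits, which is blank in all the vectors defined below.

Block~$(j,l)$, the tensor product of Alice's level~$j$ and Bob's level~$l$, is
a copy of~$\complex^D\otimes Q^{\otimes(j+l)}\otimes\complex^D$. If~$j\ge1$,
$l<n$, and the buffers are blank, $W$ maps this block identically onto
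block~$(j-1,l+1)$. Otherwise~$W$ is zero. To implement it, the parties compute
with~$O(1)$ qubits a common failure bit that records whether these local
conditions are violated. If they are not, Alice moves her last factor~$Q$ into
her buffer and sends it to Bob's buffer, and Bob absorbs it. As an operator, $W$
is a product of local contractions and~$q$ swaps. So~$W^k$ is a convex
combination of circuits of size~$qk$. This proves the first property.

For each~$s\le2n$ and~$i$, choose an independent vector
in~$\complex^D\otimes Q^{\otimes s}\otimes\complex^D$ with i.i.d.\ centred complex
Gaussian coordinates and mean squared norm~$1$. For~$j+l=s$, let~$g_i^{j,l}$ be
this vector placed in block~$(j,l)$. We identify vectors in that block
with~$d_j\times d_l$ matrices. Define
\[
\Omega \;\defeq\; \frac1{\sqrt{n+1}}\sum_{j=0}^n\frac{\id_{d_j}}{\sqrt{d_j}}
\enspace,\qquad
e'_{x,i} \;\defeq\; \frac1{\sqrt{n+1}}\sum_{l-j=2x}g_i^{j,l}\enspace,
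\]
where~$\id_{d_j}$ lies in block~$(j,j)$. As~$D\to\infty$, the norms of
the~$g_i^{j,l}$ tend to~$1$ in probability, and the Gram matrix of the~$e'_{x,i}$
tends to the diagonal matrix with entries~$1-2|x|/(n+1)$.
Since~$Wg_i^{j,l}=g_i^{j-1,l+1}$ whenever both blocks exist, the sums
for~$We'_{x,i}$ and~$e'_{x+1,i}$ differ in at most two terms. The same holds
for~$W^\dagger e'_{x+1,i}$ and~$e'_{x,i}$.

Regard~$g_i^{j,l}$ as an operator from Alice's level~$l$ to her level~$j$. For a
family admissible for Alice, let
\[
G_{x,i} \;\defeq\; \sum_{l-j=2x}\sqrt{d_l}\;g_i^{j,l}\enspace,\qquad
X \;\defeq\; \sum_{x,i}a_{x,i}\otimes G_{x,i}\enspace .
\]
Then~$X(\phi\otimes\Omega)=\sum_{x,i}a_{x,i}\phi\otimes e'_{x,i}$. Distinct blocks
with the same~$j$, or with the same~$l$, have different values of~$j+l$ and are
independent. So all cross terms in~$\expct X^\dagger X$ and~$\expct XX^\dagger$
vanish. The entries of~$g_i^{j,l}$ have variance~$1/(d_jd_l)$,
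and~$d_l/d_j=\theta^x$. Hence
\[
\expct G_{x,i}^\dagger G_{x,i}\;\preceq\;\id\enspace,\qquad
\expct G_{x,i}G_{x,i}^\dagger\;\preceq\;\theta^x\,\id\enspace .
\]
By admissibility, $X$ satisfies the hypotheses of Theorem~\ref{thm-gaussian}. Its
dimension is proportional to~$D$. It is a sum of a fixed number of terms, each
the tensor product of a fixed matrix with a matrix of independent entries of
variance at most~$1/D$. By the triangle inequality, $\nu\sqrt D$ is bounded
as~$D\to\infty$. So~$\norm X\le3$ with probability tending to~$1$. For a family
admissible for Bob, we use the operators~$\sqrt{d_j}\,(g_i^{j,l})^{\mathrm T}$
from his level~$j$ to his level~$l$. This replaces~$\theta^x$ by~$\theta^{-x}$.

For large~$n$ and~$D$, we may fix an outcome for which all these estimates hold.
Orthonormalizing the~$e'_{x,i}$ then changes them as little as we please, and
gives the required vectors~$e_{x,i}$.
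\end{proof}

We now choose the positions at which~$C$ is deposited and withdrawn. For a
positive definite operator~$\omega$, let
$\ell(\omega)\defeq\lceil-\log_\theta\omega\rceil$. This operator has integer
eigenvalues, and~$\theta^{-\ell(\omega)}\preceq\omega\preceq\theta^{1-\ell(\omega)}$.
Define operators~$v_x$ on~$AC$ and~$w_x$ on~$BC$ through the Laurent polynomials
\[
v(z)\;=\;\sum_xv_xz^x\;\defeq\;z^{\ell(\alpha_A)-1}\,z^{-\ell(\alpha)}\enspace,
\qquad
w(z)\;=\;\sum_xw_xz^x\;\defeq\;z^{1-\ell(\beta_B)}\,z^{\ell(\beta)}\enspace .
\]
Both are unitary for~$|z|=1$, and both equal~$\id$ at~$z=1$. Therefore
\begin{equation}
\label{eq-unitary}
\sum_xv_x\;=\;\sum_xw_x\;=\;\id\enspace,\qquad
\sum_xv_{x+k}^\dagger v_x\;=\;\sum_xw_{x+k}^\dagger w_x\;=\;
\begin{cases}\id & k=0,\\ 0 & k\ne0.\end{cases}
\end{equation}
Fix a blank state~$\ket0$ of~$C$, and let
\[
v_{x,i}\defeq\ketbra0i_C\,v_x\enspace,\quad
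w_{x,i}\defeq\ketbra0i_C\,w_x\enspace,\quad
\tilde v_{x,i}\defeq\theta^{-x/2}\,v_{-x,i}^\dagger\enspace,\quad
\tilde w_{x,i}\defeq\theta^{x/2}\,w_{-x,i}^\dagger\enspace .
\]

\begin{lemma}
\label{lem-admissible}
The families~$(v_{x,i})$ and~$(\tilde v_{x,i})$ are admissible for Alice. The
families~$(w_{x,i})$ and~$(\tilde w_{x,i})$ are admissible for Bob.
\end{lemma}
\begin{proof}
By Eq.~(\ref{eq-unitary}), $\sum_{x,i}v_{x,i}^\dagger v_{x,i}=\id$. Let~$P_s$
and~$P'_t$ be the spectral projections of~$\ell(\alpha_A)$ and~$\ell(\alpha)$ for
the eigenvalues~$s$ and~$t$. Then~$v_x=\sum_{s-t-1=x}P_sP'_t$, and
so~$v_xv_x^\dagger=\sum_{s-t-1=x}P_sP'_tP_s$. It follows that
\[
\sum_x\theta^x\tr_C\big(v_xv_x^\dagger\big)
\;=\;\sum_s\theta^{s-1}P_s\tr_C\big(\theta^{-\ell(\alpha)}\big)P_s
\;\preceq\;\sum_s\theta^{s-1}P_s\,\alpha_AP_s
\;\preceq\;\id\enspace .
\]
As~$\sum_iv_{x,i}v_{x,i}^\dagger=\tr_C(v_xv_x^\dagger)\otimes\density0$, the
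family~$(v_{x,i})$ is admissible. The argument for~$(w_{x,i})$ is the same,
with~$-x$ in place of~$x$. Passing to the families with a tilde exchanges the two
conditions of admissibility.
\end{proof}

Let~$\cH$ be the space of~$ABC$. The amplitude for depositing~$C$ at one position
and withdrawing it~$k$ positions later is the operator
\[
\Theta_k \quad\defeq\quad \sum_xw_{x+k}^\dagger v_x
\]
on~$\cH$. By Eq.~(\ref{eq-unitary}), $\sum_k\Theta_k=\id$. Give Alice and Bob
separate copies~$C_A,C_B$ of~$C$. Let~$\Theta_k$ take its input from~$C_A$,
with~$C_B$ blank, and leave its output in~$C_B$, with~$C_A$ blank. In this form,
\begin{equation}
\label{eq-back}
\Theta_{-k} \quad=\quad \sum_{x,i}v_{x,i}\otimes w_{x-k,i}^\dagger
\quad=\quad 2^{-qk}\sum_{x,i}\tilde v_{x,i}^\dagger\otimes\tilde w_{x+k,i}\enspace .
\end{equation}
By Lemma~\ref{lem-admissible} and the Cauchy--Schwarz inequality,
$\norm{\Theta_{-k}}\le2^{-qk}$. Thus the cut is unlikely to have to move
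backwards. These amplitudes cannot be dropped, since we want the error to be
arbitrarily small at fixed~$q$. We collect them in
\[
N\;\defeq\;\sum_{k<0}\Theta_k\enspace,\qquad N_0\;\defeq\;\sum_{k\le0}\Theta_k\enspace .
\]

The next lemma describes the flow. For a unit vector~$\psi$ on~$RABC$, define
\begin{align*}
J_A\psi &\;\defeq\; \sum_xv_x\psi\otimes\ket x\enspace, &
\xi &\;\defeq\; \sum_x\;\sum_{y<x}(v_y-w_y)\psi\otimes\ket x\enspace,\\
J_B\psi &\;\defeq\; \sum_xw_x\psi\otimes\ket x\enspace, &
\eta &\;\defeq\; \sum_x\;\sum_{y\le x}(v_y-w_y)\psi\otimes\ket x\enspace .
\end{align*}
Since~$\sum_y(v_y-w_y)=0$, both~$\xi$ and~$\eta$ have finite support. The
shift~$\ket x\mapsto\ket{x+1}$ takes~$\eta$ to~$\xi$.

\begin{lemma}
\label{lem-flow}
We have~$\eta=\xi+J_A\psi-J_B\psi$, and
\[
J_A^\dagger\xi=-N^\dagger\psi\enspace,\quad
J_B^\dagger\xi=\psi-N_0\psi\enspace,\quad
J_A^\dagger\eta=\psi-N_0^\dagger\psi\enspace,\quad
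J_B^\dagger\eta=-N\psi\enspace .
\]
Moreover, $\norm\xi^2\le\bra\psi K(\alpha,\beta)\ket\psi/(2q)+8$.
\end{lemma}
\begin{proof}
The first identity is immediate. By Eq.~(\ref{eq-unitary}),
\[
\sum_xv_x^\dagger(v_{x-k}-w_{x-k})=\delta_{k,0}\id-\Theta_{-k}^\dagger\enspace,
\qquad
\sum_xw_x^\dagger(v_{x-k}-w_{x-k})=\Theta_k-\delta_{k,0}\id\enspace .
\]
Summing over~$k\ge1$ gives the two identities for~$\xi$, and summing over~$k\ge0$
gives those for~$\eta$.

Let~$u_y=(v_y-w_y)\psi$. As~$\sum_yu_y=0$, the component of~$\xi$ at~$x$ has
squared norm~$-\sum_{y<x\le y'}\langle u_{y'},u_y\rangle$. We sum over~$x$, and
use the difference of the two identities above:
\[
\norm\xi^2\;=\;-\sum_{k\ge1}k\sum_y\real\langle u_{y+k},u_y\rangle
\;=\;\sum_{k\ge1}k\real\bra\psi(\Theta_k+\Theta_{-k})\ket\psi\enspace .
\]
On the unit circle, $w(z)^\dagger v(z)=\sum_k\Theta_kz^{-k}$. Differentiating
at~$z=1$, we get
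\[
\sum_kk\,\Theta_k\;=\;\ell(\alpha)-\ell(\alpha_A)+\ell(\beta)-\ell(\beta_B)+2\cdot\id
\;\preceq\;\frac{K(\alpha,\beta)}{2q}+4\cdot\id\enspace .
\]
The number~$\norm\xi^2$ exceeds the expectation of~$\sum_kk\Theta_k$
by~$2\sum_{k\ge1}k\real\bra\psi\Theta_{-k}\ket\psi$. This is at
most~$2\sum_{k\ge1}k2^{-k}=4$.
\end{proof}

It remains to map~$\psi\oplus\xi$, with~$C$ at Alice's end, to~$\psi\oplus\eta$,
with~$C$ at Bob's end, at constant cost. By Lemma~\ref{lem-amplify}, it is enough
to find an operator of constant weight for which these form a pair of singular
vectors with singular value~$1$. The identities in Lemma~\ref{lem-flow} involve
no~$\Theta_k$ with~$k>0$, and this is what makes such an operator available.

\medskip
\begin{proofof}{Theorem~\ref{thm-main}}
Choose~$m_0$ such that~$v_x=w_x=0$ for~$|x|>m_0$. Then~$\xi$ and~$\eta$ are
supported on~$|x|\le m_0$, and~$\Theta_k=0$ for~$|k|>2m_0$. Apply
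Lemma~\ref{lem-chain} with~$m=3m_0+1$ to the families~$v,w,\tilde v,\tilde w$.
Let~$X,Y,\tilde X,\tilde Y$ be the respective local operators. We
write~$\approx$ for equality up to an error whose norm tends to zero with the
parameter~$\eps$ of that lemma, uniformly in~$\psi$.

Let~$\cK$ be the space of~$AC_ABC_BE$. We use three isometries into~$\cK$. The
isometry~$\iota_A$ on~$\cH$ places~$C$ in~$C_A$, and appends a blank~$C_B$ and the
state~$\Omega$. The isometry~$\iota_B$ does the same with~$C_A$ and~$C_B$
exchanged. The isometry~$\iota$ maps~$\phi_{AB}\otimes\ket i_C\otimes\ket x$
to~$\phi_{AB}\otimes\ket{00}_{C_AC_B}\otimes e_{x,i}$, for~$|x|\le m$.
Let~$a=\iota_A\psi$ and~$b=\iota_B\psi$. Our task is to map~$a$ to~$b$. For the
rest of the proof, we write~$\xi,\eta,J_A,J_B,\Theta_k$ for
\[
\iota\,\xi\enspace,\quad \iota\,\eta\enspace,\quad
\iota J_A\iota_A^\dagger\enspace,\quad \iota J_B\iota_B^\dagger\enspace,\quad
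\iota_B\Theta_k\iota_A^\dagger\enspace,
\]
and form~$N,N_0$ accordingly. Lemma~\ref{lem-flow} now
reads~$\eta=\xi+J_Aa-J_Bb$ and
\begin{equation}
\label{eq-flow}
J_A^\dagger\xi=-N^\dagger b\enspace,\quad
J_B^\dagger\xi=b-N_0a\enspace,\quad
J_A^\dagger\eta=a-N_0^\dagger b\enspace,\quad
J_B^\dagger\eta=-Na\enspace .
\end{equation}

We realize~$\cK\oplus\cK$ by adjoining a common bit. Define three operators
from~$\cK\oplus\cK$ to~$\cK$,
\[
F\defeq\begin{pmatrix}N_0&J_B^\dagger\end{pmatrix}\enspace,\qquad
F'\defeq\begin{pmatrix}N_0^\dagger&J_A^\dagger\end{pmatrix}\enspace,\qquad
Z\defeq\begin{pmatrix}0&J_A^\dagger\end{pmatrix}+N^\dagger F\enspace,
\]
and two operators on~$\cK\oplus\cK$,
\[
L_0\;\defeq\;\begin{pmatrix}0&0\\J_A&\id\end{pmatrix}
+\begin{pmatrix}\id\\-J_B\end{pmatrix}F\enspace,\qquad
L\;\defeq\;L_0-F'^\dagger Z\enspace .
\]
Let~$u=a\oplus\xi$ and~$u'=b\oplus\eta$. By Eq.~(\ref{eq-flow}), we have~$Fu=b$,
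$F'u'=a$, and~$Zu=0$. Hence~$Lu=L_0u=u'$. In the other direction,
\begin{align*}
L_0^\dagger u'
\quad&=\quad (J_A^\dagger\eta\oplus\eta)+F^\dagger(b-J_B^\dagger\eta)\\
&=\quad \big((a-N_0^\dagger b)\oplus\eta\big)+(N_0^\dagger b\oplus J_Bb)+F^\dagger Na\\
&=\quad \big(a\oplus(\xi+J_Aa)\big)+F^\dagger Na\\
&=\quad u+Z^\dagger a\enspace .
\end{align*}
So~$L^\dagger u'=u+Z^\dagger a-Z^\dagger F'u'=u$.

Next we approximate~$L$ by an operator of constant weight.
Let~$P=\density\Omega$. By Lemma~\ref{lem-chain} and Eq.~(\ref{eq-back}),
for~$0\le k\le2m_0$,
\[
J_A\approx X\big(\density0_{C_B}\otimes P\big)\enspace,\qquad
J_B\approx Y\big(\density0_{C_A}\otimes P\big)\enspace,\qquad
\Theta_{-k}\approx2^{-qk}\,P\tilde X^\dagger(W^\dagger)^k\,\tilde YP\enspace .
\]
The first two approximations have weight~$O(1)$, and the third has
weight~$O(2^{-qk}(1+qk))$. Since~$\sum_{k\ge0}2^{-qk}(1+qk)\le4$, we also get
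approximations of weight~$O(1)$ to~$N$ and~$N_0$. Substituting these in the
formula for~$L$ gives an operator~$L'\approx L$ whose weight is less than a
universal constant.

Let~$p$ be given by Lemma~\ref{lem-amplify} for this constant, and let
\[
\Gamma \quad\defeq\quad (\id\oplus W)\;p(L')\enspace .
\]
This contraction is implemented at cost~$q+c_0$ for a universal constant~$c_0$.
As~$Lu=u'$ and~$L^\dagger u'=u$, we have~$p(L')u\approx p(L)u=u'$.
Also~$W\eta\approx\xi$. Therefore
\[
\Gamma(a\oplus\xi) \quad\approx\quad b\oplus\xi\enspace .
\]
Lemma~\ref{lem-flow} bounds~$\norm\xi$ by a number~$\kappa$ that is independent
of~$\psi$ and~$\eps$. For small enough~$\eps$, Lemma~\ref{lem-feedback} thus gives
one protocol that maps every~$a$ as close to the corresponding~$b$ as we wish, at
cost at most~$(q+c_0)(\norm\xi^2+3/2)$. After replacing the exact reflections,
the error is at most~$\delta$ and the cost is at most
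\[
(q+c_0)\big(\norm\xi^2+2\big)\quad\le\quad
(q+c_0)\left(\frac{\bra\psi K(\alpha,\beta)\ket\psi}{2q}+10\right)\enspace .
\]
This holds for every~$\psi$, which proves the bound on~$\Lambda$.
\end{proofof}

\section{Optimality and consequences}
\label{sec-converse}

For a state~$\rho$ on~$ABC$, let~$h(\rho)\defeq\sS(C|A)_\rho+\sS(C|B)_\rho$. This
equals~$\sI(R:C\,|\,B)$ for any purification of~$\rho$. As in the min-max proof of
the Substate Theorem~\cite{JN}, we pass from a bound for each input to a single
operator inequality.

\begin{lemma}
\label{lem-duality}
Let~$H$ be a Hermitian operator on~$ABC$ such that~$h(\rho)\le\tr H\rho$ for every
state~$\rho$. For every~$\eps>0$ there are positive definite~$\alpha,\beta$
with~$K(\alpha,\beta)\preceq H+\eps\id$.
\end{lemma}
\begin{proof}
Let~$d=\dim\cH$. The function~$h(\rho)-\tr H\rho+(\eps/d)\ln\det\rho$ attains its
maximum over states at some~$\rho\succ0$. Let~$K=K(\rho_{AC},\rho_{BC})$. The
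derivative of~$h$ at~$\rho$ in a traceless Hermitian direction~$M$ is~$\tr KM$.
So~$K-H+(\eps/d)\rho^{-1}=\lambda\id$ for some real~$\lambda$. Taking the
expectation in~$\rho$ gives~$\lambda=h(\rho)-\tr H\rho+\eps\le\eps$.
\end{proof}

\begin{proofof}{Theorem~\ref{thm-converse}}
We follow the mutual information between~$R$ and all of Bob's registers.
Initially it is~$\sI(R:B)$, and local unitary operations preserve it. Consider a
transmission whose flags equal~$f$ with probability~$p_f$. Let~$G$ be Bob's flag,
and~$B'$ his other registers. Alice holds a copy of~$G$, so the state of~$RGB'$
is block diagonal in~$G$, both before and after the transmission. Hence
\[
\sI(R:GB')\quad=\quad\sI(R:G)+p_0\,\sI(R:B'\,|\,G=0)+p_1\,\sI(R:B'\,|\,G=1)\enspace .
\]
Only the last term changes. It does not increase if Bob is the sender. If he is
the receiver, a blank qubit of his is replaced by another qubit, and the term
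increases by at most~$2p_1$. Thus
\begin{equation}
\label{eq-lower}
\sI(R:\text{Bob's final registers})\quad\le\quad\sI(R:B)+2\cdot\text{cost}\enspace .
\end{equation}
We may assume that~$\dim R=\dim\cH$. By monotonicity and uniform continuity of
mutual information, for small enough~$\delta$ the left side is at
least~$\sI(R:BC)_\psi-2\eps$. This proves the first statement.

Under the hypothesis of the second statement, the first
gives~$h(\rho)\le\tr\,(2\Lambda+2\eps\id)\rho$ for every~$\rho$. The claim follows
from Lemma~\ref{lem-duality}.
\end{proofof}

\begin{proofof}{Corollary~\ref{cor-main}}
(a) Let~$\alpha=\psi_{AC}+\eps\id$ and~$\beta=\psi_{BC}+\eps\id$. As~$\eps\to0$,
the expectation of~$K(\alpha,\beta)$ in~$\psi$ tends to~$I$.
Theorem~\ref{thm-main} then gives cost at most~$(q+c_0)(I/(2q)+11)$. We
take~$q=\lceil\sqrt{I+1}\,\rceil$.

(b) Let~$A$ consist of Alice's input and a register~$A'$, and let~$B$ be Bob's
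input. Alice prepares a purification~$\phi_x$ of~$\rho_x$ in~$A'C$. Take
\[
\alpha=\sum_x\density x\otimes\big(\density{\phi_x}+\eps\id\big)\enspace,\qquad
\beta=\sum_y\density y\otimes(\sigma_y+\eps\id)\enspace .
\]
On input~$(x,y)$, as~$\eps\to0$, the expectations of the four terms
of~$K(\alpha,\beta)$ tend to~$-\sS(\rho_x)$, $0$, $0$,
and~$-\tr\rho_x\log\sigma_y$. Their sum is~$\sS(\rho_x\|\sigma_y)$, and there are
finitely many inputs. For an ensemble we take a single state~$\sigma$, the average
state. The mean of~$\sS(\rho_x\|\sigma)$ is then~$\chi$, and we
take~$q=\lceil\sqrt{\chi+1}\,\rceil$.

(c) Let~$V$ be a Stinespring isometry for the channel, with output~$C$ and
environment~$A$, and let~$B$ be trivial. Alice applies~$V$ and transfers~$C$. The
capacity~$C_E$ is the maximum of~$h(\rho)$ over states supported on the range
of~$V$ (see~\cite{BDHSW}). By continuity and compactness, the
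operator~$H=(C_E+1)\id+t(\id-VV^\dagger)$ satisfies the hypothesis of
Lemma~\ref{lem-duality} for large~$t$. So there are~$\alpha,\beta$
with~$V^\dagger K(\alpha,\beta)V\preceq(C_E+2)\id$. We apply
Theorem~\ref{thm-main} with~$q=\lceil\sqrt{C_E+1}\,\rceil$.

(d) Let~$R$ purify the input, and let the protocol consist of local isometries
and messages~$C_1,\dotsc,C_r$. Its quantum information cost~\cite{Touchette}
is~$I=\frac12\sum_j\sI(R:C_j\,|\,B_j)$, where~$B_j$ comprises the registers of the
receiver of~$C_j$. We transfer each message as in~(a), with a common value
of~$q$. Theorem~\ref{thm-main} holds for all inputs, and its bound on~$\Lambda$
does not depend on the error. So small errors in earlier messages change the
bounds for later ones as little as we please. The total cost is at
most~$(q+c_0)(I/q+12r)$, and we take~$q=\lceil\sqrt{I/r+1}\,\rceil$.

The three lower bounds follow from Eq.~(\ref{eq-lower}), whose proof does not
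require the input to be pure. In~(b) we let~$R$ hold a classical copy of~$x$, and
in~(c) we let~$R$ purify an input that attains~$C_E$.
\end{proofof}

Communication from Bob to Alice cannot be dispensed with. Let~$C$ consist of~$n$
qubits, and let~$A$ be trivial. Suppose~$C$ is maximally entangled with~$R$ with
probability~$p>0$, and with Bob otherwise, and that both~$R$ and Bob hold a bit
that tells which is the case. Then~$\sI(R:C\,|\,B)=2pn$. If only Alice sends, her
reduced state, and therefore the cost, is the same in the two cases. By
Theorem~\ref{thm-converse} applied to the first case, the cost is at
least~$n-o(1)$ as~$\delta\to0$.

We end with the Markov inequality mentioned in Section~\ref{sec-intro}. The
parties cannot simply count transmissions and stop, as the count would destroy
interference. We follow instead the corresponding argument for query
algorithms~\cite{BY}, and check that its steps are local.

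\begin{lemma}
\label{lem-markov}
For every protocol and integer~$n\ge1$ there is a protocol of fixed length~$2n$
with the following property. On any pure input on which the first has cost~$c$,
the final vector of the second is within~$2\sqrt{c/n}$ of that of the first,
tensored with a fixed state.
\end{lemma}
\begin{proof}
We may assume that all~$T$ transmissions use the same ports. Let~$\pi$ be the swap
of the ports. Let~$a,b$ be the initial and final vectors, and~$\phi_t$ the
component with flags~$1$ just before transmission~$t$. Give each party a pointer
with values~$0,\dotsc,T$, and let~$\xi=\sum_{t=1}^T\pi\phi_t\otimes\ket{t,t}$.
Then~$\norm\xi^2=c$.

Each party runs its local operations controlled on its pointer being~$0$. In
place of transmission~$t$, it exchanges the pointer values~$0$ and~$t$ if its flag
is~$1$. By induction on~$t$, this maps~$a\otimes\ket{0,0}+\xi$
to~$b\otimes\ket{0,0}+\sum_t\phi_t\otimes\ket{t,t}$, with no communication. Bob
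then sends his port to Alice, who applies~$\pi$ if her pointer lies
in~$\{1,\dotsc,T\}$, and returns it. With two qubits, we have a unitary operator
that maps~$a\otimes\ket{0,0}+\xi$ to~$b\otimes\ket{0,0}+\xi$.

Now replace the pointer value~$0$ by~$0_1,\dotsc,0_n$, and
let~$\Phi=n^{-1/2}\sum_s\ket{0_s,0_s}$. Apply the above operator once for
each~$s$, with~$0_s$ in the role of~$0$. This maps~$a\otimes\Phi+\xi/\sqrt n$
to~$b\otimes\Phi+\xi/\sqrt n$. So it maps~$a\otimes\Phi$ to
within~$2\norm\xi/\sqrt n$ of~$b\otimes\Phi$.
\end{proof}

Lemma~\ref{lem-markov} and Corollary~\ref{cor-main}(b) recover the fixed
length~$O((\sS(\rho\|\sigma)+1)/\eps)$ that the Substate Theorem gives for
preparing~$\rho$. The lemma also shows that some dependence on~$r$ is needed in
Corollary~\ref{cor-main}(d), since quantum communication complexity can be
exponentially larger than quantum information complexity~\cite{ATYY}.

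\section{Conclusion}

We showed that a single copy of a quantum state can be redistributed with
arbitrarily small error, at an expected cost that matches the asymptotic rate up
to an additive term~$O(\sqrt I+1)$. The protocol needs interaction, shared
entanglement, and a schedule in superposition. In this model, the factor~$1/\eps$
in compression by the Substate Theorem has the same explanation as it does
classically: it comes from a Markov inequality for a code whose mean length is
given by the relative entropy.

We have not determined whether the square root term is necessary in this model
for large~$I$. We have also made no attempt to economize on entanglement or on
the number of time steps, and it would be useful to know how they must grow as
the error tends to zero.

\end{document}
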